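# On Learning P-finite Automata by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-finite automata are weighted automata whose weights are polynomials in the current input position. Buna-Marginean, Cheval, Shirmohammadi and Worrell proved that they can be learned exactly, in polynomial time, from membership and equivalence queries. We give a short proof of this theorem. The learner is a single loop that guesses nothing about the target: when its table has $m$ columns, it interpolates with polynomials of degree at most $m^2$. Termination follows by cancelling a leading term, and the polynomial bound by counting dimensions over $\mathbb Q$. If the target has $n$ states and counterexamples have length at most $s$, the learner asks at most $ns+1$ equivalence queries.

## 1 Introduction

Exact learning asks for a finite description of a function that can only be observed through queries. In the *minimally adequate teacher* (MAT) model [Angluin 1987], there are two ways to learn about a target $f:\Sigma^*\to\mathbb Q$. A *membership query* returns the value of $f$ on a chosen word. An *equivalence query* submits an automaton, which the teacher either accepts as computing $f$ or refutes with a word on which it is wrong. The learner runs in polynomial time if its running time is polynomial in the size of a smallest automaton for $f$ and in the length of the longest counterexample received.

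Weighted automata over $\mathbb Q$ are learnable in this sense [Beimel et al. 2000]. Buna-Marginean et al. [2024] extended this to *P-finite automata*, whose weights vary polynomially with the position in the input. The new difficulty is that the Hankel matrix $(f(rc))_{r,c\in\Sigma^*}$ may have infinite rank. Moreover, a learner that fails to fit its data cannot tell whether it needs more states or polynomials of higher degree.

**Contributions of this paper.** We reprove the main theorem of [Buna-Marginean et al. 2024], with the same targets, hypotheses and teacher (Theorem 4.4). Our learner never distinguishes the two causes of failure. It adds a state and raises the degree at the same time. The analysis has two parts.

- With $m$ states, the degree bound $m^2$ ensures termination whatever the degrees in the target (Proposition 4.2).
- The added states and the counterexamples are both counted in one vector space of dimension at most $ns$ (Proposition 4.3). States that were added only because the degree was too low therefore do no harm.

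The only external result used is that linear systems over $\mathbb Q$ can be solved in polynomial time.

**Related Work.** The proof of Buna-Marginean et al. [2024] is the only earlier one we know. Their learner enumerates guesses for the degree $d$ and the dimension $n$ of the target. For each guess it restarts a partial learner, with degree bound $d\,m(m+1)$ and an exponential timeout. The degree bound is justified by a result of Kannan [1985] on linear systems over $\mathbb Q[x]$. The timeout is justified by an estimate on chains of $\mathbb Q[x]$-modules, obtained from the Smith normal form. The guesses, the timeout and both supporting results are absent here, as is the full-row-rank invariant that their partial learner maintains. The bound on equivalence queries drops from $(d+n)^2(s+1)n$ to $ns+1$.

We keep their form of hypothesis automaton and their backward vectors, and our dimension count is a dual form of their argument with bounded forward spaces. Their other results, on equivalence testing and on $\mathbb Z$-weighted automata, are neither used nor reproved.

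Our treatment of counterexamples is the mirror image of that of Maler and Pnueli [1995], which van Heerdt et al. [2020] use for weighted automata. The cancellation step is standard in the reduction of polynomial matrices [Mulders and Storjohann 2003], and we use it as in the leading-term proof of Hilbert's basis theorem. Later work on learning over number rings [Aristote et al. 2025] and over semirings [Ferreira et al. 2026] concerns weights that do not depend on the position.

## 2 Overview

### Polynomial Tail-Recursive Programs

A P-finite automaton can be read as a program that updates a vector linearly at each input letter, with coefficients that are polynomials in a counter $x$. For example, the following program computes $f(a^k)=(k!)^2$. It corresponds to an automaton with one state and transition weight $x^2$.

```
def prog(y, x) =
    match read() with
    | None   -> return y
    | Some a -> prog(x^2 * y, x + 1)
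def main() = prog(1, 1)
```

### Learning Algorithm

The learner keeps a finite table of values $f(rc)$. The column labels $c$ serve as states, and the row labels $r$ serve as tests that the transitions must pass.

In the example, the learner starts with the single column $\varepsilon$. It looks for a polynomial $p$ of degree at most $1$ such that $f(ra)=p(|r|+1)f(r)$ on all rows. Suppose that counterexamples supply the rows $\varepsilon$, $a$ and $aa$. These require $p(1)=1$, $p(2)=4$ and $p(3)=9$, which is impossible. The learner then adds the column $a$, and its degree bound becomes $4$. The identities
$$f(ra)=(|r|+1)^2f(r),\qquad f(raa)=(|r|+2)^2f(ra)$$
now lie within the bound, so no further column is ever added.

In general, the $m$-th column corresponds to a vector of polynomials whose degree is at most linear in $m$, with a slope that the learner does not know. A quadratic degree bound eventually leaves room to cancel leading terms between these vectors, whatever the slope.

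## 3 Background on Polynomial Vectors

We regard $\mathbb Q[x]^n$ as a space of column vectors over $\mathbb Q$. All subspaces and dimensions are taken over $\mathbb Q$.

The *degree* of a vector is the largest degree of its entries, with $\deg 0=-\infty$. The *pivot* of a non-zero vector is the last position at which its degree is attained. For non-zero $u$ and $v$, write $u\prec v$ if the pair (degree, pivot) is lexicographically smaller for $u$ than for $v$. Every non-empty set of non-zero vectors has a $\prec$-minimal element.

Multiplication by $x^\delta$ adds $\delta$ to the degree and preserves the pivot. If $u$ and $v$ have the same degree and pivot, choose $\lambda\in\mathbb Q$ so that the leading terms at the pivot cancel in $v-\lambda u$. Then
$$v-\lambda u=0\qquad\text{or}\qquad v-\lambda u\prec v. \tag{1}$$

Given a system of linear equations over $\mathbb Q$, one can find a solution, or determine that there is none, in time polynomial in the bit size of the system [Edmonds 1967; Schrijver 1986, Section 3.3].

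## 4 P-finite Automata

A *P-finite automaton* $\mathcal A=(\alpha,\mu,\beta)$ with $n$ states over a finite alphabet $\Sigma$ consists of a row vector $\alpha\in\mathbb Q^{1\times n}$, matrices $\mu(\sigma,x)\in\mathbb Q[x]^{n\times n}$ for $\sigma\in\Sigma$, and a vector $\beta(x)\in\mathbb Q[x]^n$. It computes the function
$$[\![\mathcal A]\!](\sigma_1\cdots\sigma_\ell)=\alpha\,\mu(\sigma_1,1)\cdots\mu(\sigma_\ell,\ell)\,\beta(\ell+1).$$

Fix a target $\mathcal A$, put $f=[\![\mathcal A]\!]$, and let $d$ be the least natural number bounding the degrees of its polynomials. Polynomials are encoded as lists of coefficients written in binary. Thus $n$, $d$ and $|\Sigma|$ are at most the encoding length $|\mathcal A|$, as in the analysis of Buna-Marginean et al. The learner knows only $\Sigma$.

### 4.1 Learning

The learner maintains a finite set $R$ of words, the *rows*, and a list $C=[c_1,\ldots,c_m]$ of words, the *columns*, with $c_1=\varepsilon$. For any word $r$, let
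$$\operatorname{row}(r)=\begin{bmatrix}f(rc_1)&\cdots&f(rc_m)\end{bmatrix}.$$

A *rule* for a word $w$ is a tuple $(p_1,\ldots,p_m)$ of polynomials in $\mathbb Q[x]$, each of degree at most $m^2$, such that every $r\in R$ satisfies
$$f(rw)=\sum_{i=1}^m p_i(|r|+1)\,f(rc_i). \tag{2}$$
This is a linear system in the $m(m^2+1)$ coefficients of the $p_i$, and it can be written down using membership queries.

Suppose that a rule has been chosen for every word $\sigma c_j$, with $\sigma\in\Sigma$ and $1\le j\le m$. Let $M_\sigma(x)$ be the $m\times m$ matrix whose $j$-th column is the rule for $\sigma c_j$. The *hypothesis* $\mathcal H$ is the P-finite automaton with initial vector $\operatorname{row}(\varepsilon)$, transition matrices $M_\sigma(x)$, and final vector $e_1=(1,0,\ldots,0)^\top$. The whole algorithm is shown in Figure 1.

**Figure 1: The learner.**

```
def learner() =
    R := ∅;  C := [ε]
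    while true do
        if some word σc, with σ ∈ Σ and c ∈ C, has no rule then
            append σc to C                                // column step
        else
            choose a rule for each σc and build H
            match equivalence_oracle(H) with
            | None   -> return H
            | Some w -> add all proper prefixes of w to R // row step
```

### 4.2 Progress of the Learner

The following objects are used only in the analysis. For $w=\sigma_1\cdots\sigma_\ell$, define
$$F(w)=\alpha\,\mu(\sigma_1,1)\cdots\mu(\sigma_\ell,\ell),\qquad B_w(x)=\mu(\sigma_1,x)\cdots\mu(\sigma_\ell,x+\ell-1)\,\beta(x+\ell).$$
Then $f(rw)=F(r)\,B_w(|r|+1)$ for all words $r$ and $w$, and $\deg B_w\le d(|w|+1)$.

Write $b_i=B_{c_i}$. Each new column is one letter longer than an earlier one, so $|c_i|\le i-1$. Hence
$$\deg b_i\le di\qquad\text{and}\qquad\deg B_{\sigma c_i}\le d(i+1). \tag{3}$$

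Consider the following two subspaces of $\mathbb Q[x]^n$:
$$U_m=\Big\{\sum_{i=1}^m p_ib_i \;:\; p_i\in\mathbb Q[x],\ \deg p_i\le m^2\Big\},$$
$$K_R=\big\{v \;:\; F(r)\,v(|r|+1)=0\text{ for all }r\in R\big\}.$$
The space $K_R$ is initially all of $\mathbb Q[x]^n$ and can only shrink as $R$ grows. Equation (2) holds for all $r\in R$ exactly when the *error vector* $B_w-\sum_i p_ib_i$ lies in $K_R$.

**Proposition 4.1.** *Consider a step that starts with $m$ columns and row set $R$.*

*(a) If it is a column step, then $b_{m+1}\notin U_m+K_R$.*

*(b) If it is a row step producing $R'$, then $K_R\setminus K_{R'}$ contains a vector of degree at most $(m+d)^2$.*

*Proof.* Part (a) restates the fact that $c_{m+1}$ has no rule.

For (b), let $w=\sigma_1\cdots\sigma_\ell$ be the counterexample. Suppose that all the rules chosen for $\mathcal H$ satisfy (2) at every proper prefix $r$ of $w$. Then $\operatorname{row}(r\sigma)=\operatorname{row}(r)M_\sigma(|r|+1)$ for these $r$ and all $\sigma$. Therefore
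$$[\![\mathcal H]\!](w)=\operatorname{row}(\varepsilon)\,M_{\sigma_1}(1)\cdots M_{\sigma_\ell}(\ell)\,e_1=\operatorname{row}(w)\,e_1=f(w),$$
a contradiction. So some chosen rule holds on $R$ but not on $R'$, and its error vector lies in $K_R\setminus K_{R'}$. By (3), this vector has degree at most $m^2+d(m+1)\le(m+d)^2$. ∎

### 4.3 Bounding the Number of Columns

The next proof is the reason for the degree bound $m^2$.

**Proposition 4.2.** *Every run has finitely many column steps.*

*Proof.* Let $k\ge1$ be such that the column $c_{k+1}$ is created. By Proposition 4.1(a), the coset $b_{k+1}+U_k$ does not contain $0$. Let $v_k$ be a $\prec$-minimal element of this coset. By (3), $\deg v_k\le\deg b_{k+1}\le d(k+1)$. We claim that
$$\text{if $v_j$ and $v_k$ have the same pivot and $k>j+d$, then $\deg v_k<\deg v_j$.} \tag{4}$$

Otherwise, $\delta=\deg v_k-\deg v_j$ satisfies
$$0\le\delta\le d(k+1)\le(k-j)(k+j)=k^2-j^2.$$
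The vector $v_j$ is a combination of $b_1,\ldots,b_{j+1}$ with coefficients of degree at most $j^2$, and $j+1\le k$. Hence $x^\delta v_j\in U_k$. This vector has the same degree and pivot as $v_k$. By (1), some element $v_k-\lambda x^\delta v_j$ of the coset $b_{k+1}+U_k$ is either zero or smaller than $v_k$. Both are impossible, which proves (4).

If there were infinitely many $v_k$, then infinitely many would share one of the $n$ possible pivots. By (4), taking every $(d+1)$-th of these would give an infinite strictly decreasing sequence of natural numbers. ∎

### 4.4 Bounding the Number of Steps

**Proposition 4.3.** *Suppose that at some point of a run there are $m$ columns, $t$ row steps have been made, and all counterexamples so far have length at most $s$. Then*
$$t\le ns,\qquad m\le ns+1,\qquad t\le n\big((m+d)^2+1\big).$$

*Proof.* Let $R$ be the current row set. Its words have length less than $s$, so $K_R$ contains the kernel of the linear map
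$$\mathbb Q[x]^n\to\mathbb Q^{ns},\qquad v\mapsto\big(v(1),\ldots,v(s)\big).$$
Thus $K_R$ has codimension at most $ns$. Each row step has increased the codimension, by Proposition 4.1(b), so $t\le ns$.

Since $K_R$ is contained in all its earlier values, Proposition 4.1(a) gives $b_{k+1}\notin\operatorname{span}(b_1,\ldots,b_k)+K_R$ for $1\le k<m$. Hence $b_2,\ldots,b_m$ are linearly independent modulo $K_R$, and $m-1\le ns$.

Finally, the vectors of degree at most $(m+d)^2$ form a space $P$ of dimension $n((m+d)^2+1)$. By Proposition 4.1(b), each row step so far has decreased the dimension of $K_R\cap P$. This gives the third bound. ∎

### 4.5 The Exact Learner

**Theorem 4.4.** *Let $\mathcal A$ be a target P-finite automaton with $n$ states. With any teacher, the learner of Figure 1 halts and returns a P-finite automaton $\mathcal H$ with $[\![\mathcal H]\!]=[\![\mathcal A]\!]$. Its running time is polynomial in $|\mathcal A|$ and the length $s$ of the longest counterexample (with $s=0$ if there is none). It asks at most $ns+1$ equivalence queries, and $\mathcal H$ has at most $ns+1$ states.*

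*Proof.* By Proposition 4.2, there are finitely many column steps. The third bound of Proposition 4.3 then shows that there are finitely many row steps. So the learner halts, and it does so only when the teacher accepts $\mathcal H$.

The first two bounds of Proposition 4.3 give the stated numbers of queries and states. They also show that there are at most $2ns+1$ iterations, throughout which $m\le ns+1$ and $|R|\le ns^2$.

An iteration solves at most $|\Sigma|m$ systems of the form (2), each with $|R|$ equations and $m(m^2+1)$ unknowns. The entries of these systems, and of the initial vector of $\mathcal H$, are values $f(w)$ with $|w|\le s+m$, possibly multiplied by an integer $(|r|+1)^k\le s^{m^2}$.

It remains to bound the bit size of these values. Let $q$ be the product of the denominators of all coefficients in $\mathcal A$. Let $h\ge1$ be the least integer bounding the absolute values of the coefficients after multiplication by $q$. Both numbers have $O(|\mathcal A|)$ bits. If $|w|=\ell$, then expanding the matrix product shows that $q^{\ell+2}f(w)$ is an integer of absolute value at most
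$$\big(nh(d+1)(\ell+1)^d\big)^{\ell+2}.$$
Every system therefore has bit size polynomial in $|\mathcal A|$ and $s$, and is solved in polynomial time. ∎

The same time bound holds at every point of a run, with $s$ the length of the longest counterexample seen up to that point. The two remarks below are not needed for the theorem.

*Remark 4.5.* The analysis of Buna-Marginean et al. also gives an exponential bound on the number of columns that does not depend on $s$. Such a bound follows from (4) as well.

Suppose that a pivot first occurs in $v_j$. Along every $(d+1)$-th occurrence of this pivot, the degree strictly decreases, starting from at most $d(j+1)$. So the pivot occurs at most $(d+1)^2(j+1)$ times. Let $T_i$ be the total number of occurrences of the first $i$ pivots to appear, with $T_0=0$. The next pivot appears at an index $j\le T_i+1$, whence $T_{i+1}+2\le(d+2)^2(T_i+2)$. It follows that $m<2(d+2)^{2n}$. By Proposition 4.3, the number of equivalence queries is then also bounded in terms of $n$ and $d$ alone.

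*Remark 4.6.* If only the definition of polynomial-time learning is to be met, even Proposition 4.2 can be avoided. Replace the degree bound $m^2$ by $0$. In the $i$-th iteration, also submit the automaton encoded by the $i$-th binary string, if there is one, returning it if it is accepted and ignoring the answer otherwise. This learner halts because the enumeration eventually reaches $\mathcal A$. Propositions 4.1 and 4.3 and the time analysis remain valid, so it runs in time polynomial in $|\mathcal A|$ and $s$.

This variant, in the spirit of the delaying tricks discussed by Pitt [1989], pays for an exhaustive search by forcing the teacher to give very long counterexamples. Unlike the learner of Figure 1, it has no query bound in terms of $n$ and $d$ alone.
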